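# Exact Recovery Below the Parameter Count in Overparameterized Asymmetric Matrix Sensing with Balancing Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient descent on width-$k$ factors of a rank-$r$ matrix $X^\star\in\mathbb R^{d_1\times d_2}$, where $r<k\le d_2\le d_1$. There are $n$ noiseless Gaussian measurements, and the penalty is $\frac\lambda8\|L^\top L-R^\top R\|_F^2$. Put $D=d_1+d_2$. For $\lambda=1$, Chen, Zhang and Zhang proved local convergence to $X^\star$ from order $k^2D$ measurements. We determine how far this sample size can be reduced.

Assume a small constant step, $k\log D=o(d_2)$ and $n\ge r(D-r)$. Consider the initializations whose factors are eventually of the order of the target factors and whose products converge to $X^\star$. With high probability, this set passes from measure zero to positive measure at
$$n=(1+o(1))\min\{k(D-k),\,n_\lambda\}.$$
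Here $n_\lambda$ is explicit. It is infinite for $\lambda\ge1$ and has order $rd_1+kd_2$ for each fixed $\lambda\in(0,1)$.

Recovery below the parameter count $k(D-k)$ also occurs from a random start. Fix the spectrum and $\lambda\in(0,1)$, and let $d_1\gtrsim kd_2$. With high probability, a polynomially small Gaussian initialization then converges exactly to $X^\star$ from $O(D\log^2D)$ measurements, independently of $k$.

## 1 Introduction

In matrix sensing, a rank-$r$ matrix $X^\star\in\mathbb R^{d_1\times d_2}$ is observed through the numbers $\langle A_i,X^\star\rangle$, $i=1,\dots,n$. When $r$ is unknown, it is common to fit a product $LR^\top$ with $k>r$ columns by gradient descent. With $D=d_1+d_2$, this model has $k(D-k)$ degrees of freedom.

The existing guarantees are of two kinds. Results on exact convergence [4, 16, 17] use enough measurements to identify $X^\star$ among all matrices of rank at most $k$. Results on implicit regularization [13, 14] use far fewer, but stop at an error that depends on the initialization scale. We show that exact convergence is possible without identifiability, and that the weight of the balancing penalty decides when.

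### 1.1 The regularized model

Let $\mathcal A(X)=n^{-1/2}(\langle A_i,X\rangle)_{i\le n}$. For $\lambda>0$, consider
$$\Phi(L,R)=\frac12\|\mathcal A(LR^\top-X^\star)\|_2^2+\frac\lambda8\|L^\top L-R^\top R\|_F^2. \tag{1}$$
Chen, Zhang and Zhang [4] take $\lambda=1$, where the population objective has an exact symmetric lifting. Without noise, they obtain local error $O(1/t)$ from $n\gtrsim\kappa^2k^2D$ measurements, where $\kappa$ is the condition number. We ask:

> How many measurements does gradient descent on (1) need to converge exactly to $X^\star$, and what does the choice $\lambda=1$ cost?

### 1.2 Results and technical contributions

All results concern noiseless Gaussian measurements and small constant steps.

1. **Exact recovery with a width-independent sample size.** For a fixed spectrum, fixed $\lambda<1$ and $d_1\gtrsim kd_2$, a small Gaussian initialization recovers $X^\star$ from $O(D\log^2D)$ measurements with high probability (Theorem 2.1).

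2. **The sharp threshold for every weight.** Let $k\log D=o(d_2)$ and $n\ge r(D-r)$. Recovery with factors of bounded size, from a set of positive measure, has threshold $\min\{k(D-k),n_\lambda\}$, with $n_\lambda$ given in (3) (Theorem 2.2). The lifting coefficient $1/8$ is exactly where $n_\lambda$ becomes infinite. It can increase the required sample size by a power of the dimension (Corollary 2.3).

3. **A potential that decides recovery.** After multiplication by $\sqrt t$, the redundant columns follow the gradient of an explicit quartic. Recovery has measure zero if all critical points of this quartic are strict saddles. For $\lambda<1$ the quartic can have local minima at which the redundant columns lie entirely in the taller factor. Their stability involves only about $kd_2$ unknowns.

### 1.3 Related work

The closest results on exact convergence are those of Chen, Zhang and Zhang [4] and of Xiong, Ding and Du [16]. Zhuo et al. [17] treat the symmetric case. Xiong, Ding and Du showed that imbalance gives linear convergence without a penalty, under a restricted isometry condition that takes order $k^2rD$ Gaussian measurements. The idea that imbalance is helpful comes from that work and from Ward and Kolda [15]. Here imbalance lowers the sample size, even though the penalty drives it to zero.

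Soltanolkotabi, Stöger and Xie [13] obtain approximate recovery with a sample size independent of $k$. Our analysis of the initial phase follows the power-method comparison and the signal/remainder splitting of [13, 14]. The table suppresses dependence on $r$ and $\kappa$.

| Reference | Penalty | Initialization | Samples | Conclusion |
|---|---|---|---|---|
| [4] | $\lambda=1$ | local | $k^2D$ | exact recovery |
| [16] | none | random, imbalanced | $k^2D$, up to logarithms | exact recovery |
| [13] | none | small random | $D$ | approximate recovery |
| Theorem 2.1 ($d_1\gtrsim kd_2$) | $\lambda<1$ | small random | $D\log^2D$ | exact recovery |
| Theorem 2.2 ($k\log D\ll d_2$) | $\lambda\ge1$ | almost every | $(1-\varepsilon)k(D-k)$ | no exact recovery |

Several other ingredients have precedents. The separation of quadratic and quartic directions is the ravine picture of Davis, Drusvyatskiy and Jiang [6]. The Łojasiewicz exponent $3/4$ is known for the unpenalized loss under restricted injectivity [7]; we need it without injectivity. The length argument is classical [1], and the cone argument adapts saddle avoidance with vanishing steps [11]. Montanari and Subag [10] established uniform negative curvature for underdetermined random homogeneous systems. Lemma 4.1 is a bilinear counterpart. The role of the parameter count in generic identifiability is known [12].

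### 1.4 Organization

Section 2 states the results. Section 3 reduces recovery to the landscape of a quartic, and Section 4 analyzes this landscape. Section 5 proves the theorems, and Section 6 concludes. Appendix A treats the initial phase from a random start.

### 1.5 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. A *frame* is a matrix with orthonormal columns. We put
$$Z=\begin{bmatrix}L\\R\end{bmatrix},\qquad J=\operatorname{diag}(I_{d_1},-I_{d_2}),\qquad \widetilde X=\begin{bmatrix}0&X\\X^\top&0\end{bmatrix}.$$
A *strict saddle* is a critical point at which the Hessian has a negative eigenvalue. The positive constants $c,C$ may change from line to line.

### 1.6 Gaussian matrices

We use five standard facts.

**(G1)** The singular values of an $N\times N'$ standard Gaussian matrix, $N\ge N'$, lie within $\sqrt{N'}+u$ of $\sqrt N$, except with probability $2e^{-u^2/2}$ [5].

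**(G2)** If a set has standard Gaussian measure at least $1/2$, the distance to it exceeds $u$ with probability at most $e^{-u^2/2}$ [5]. We combine this with Mirsky's inequality $\sum_i(\sigma_i(X)-\sigma_i(X'))^2\le|X-X'|^2$.

**(G3)** A $1$-Lipschitz function on $SO(d)$, $d\ge3$, falls $u$ below its Haar mean with probability at most $e^{-cdu^2}$ [9].

**(G4)** For each $\varepsilon>0$ there is $c>0$ with the following property. If $N\ge N'\ge1/c$, then with probability at least $1/2$, at least $cN'$ of the singular values in (G1) are at most $\sqrt N-(1-\varepsilon)\sqrt{N'}$. To see this, pass to a subsequence on which $N'/N$ converges. The empirical law of $(\sigma_i-\sqrt N)/\sqrt{N'}$ then converges to a law whose support starts at $-1$. This is [8] for a positive limiting ratio and [2] for ratio zero.

**(G5)** Fix a matrix subspace $\mathcal V$ and $\xi\in(0,1)$. If $n\ge C(rD+\dim\mathcal V)/\xi^2$, then, except with probability $2e^{-cD}$,
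$$|\langle(\mathcal A^*\mathcal A-I)X,X'\rangle|\le\xi|X||X'|$$
whenever $\operatorname{rank}X\le2r$ and $X'$ has rank one or lies in $\mathcal V$. This is Bernstein's inequality on a product of nets, as in [3].

## 2 Model and main results

### 2.1 Observation model

Let $X^\star=P\Sigma Q^\top$ be a compact singular value decomposition, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$. Assume $1\le r<k\le d_2\le d_1$. The entries of the $A_i$ are independent standard Gaussians. Set
$$m=k-r,\quad a=d_1-r,\quad b=d_2-r,\quad p=r(D-r),\quad q=mb.$$
Let the frames $P_\perp,Q_\perp$ complete $P,Q$ to orthogonal matrices. Define
$$Z^\star=\begin{bmatrix}P\Sigma^{1/2}&0\\Q\Sigma^{1/2}&0\end{bmatrix}\in\mathbb R^{D\times k},\qquad (U,V):=\begin{bmatrix}0&P_\perp U\\0&Q_\perp V\end{bmatrix}\in\mathbb R^{D\times k},$$
where $U\in\mathbb R^{a\times m}$ and $V\in\mathbb R^{b\times m}$. The iteration is
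$$Z_{t+1}=Z_t-\eta\nabla\Phi(Z_t),\qquad 0<\eta\le\frac1{20(1+\lambda)\sigma_1}. \tag{2}$$
Its *recovery set* is
$$\mathcal R_\lambda=\Big\{Z_0:\ L_tR_t^\top\to X^\star,\ \ \limsup_t\|Z_t\|_2^2\le10\sigma_1\Big\}.$$
For comparison, $\|Z^\star\|_2^2=2\sigma_1$, and the trajectories in [4] satisfy $\|Z_t\|_2^2\le5\sigma_1$.

Finally, put $n_\lambda=\infty$ for $\lambda\ge1$, and
$$n_\lambda=\left(\frac{\sqrt{\lambda q}+\sqrt{q+(1-\lambda)p}}{1-\lambda}\right)^2\quad\text{for }\lambda<1. \tag{3}$$
This is the value of $n$ at which the increasing function $g(n)=\sqrt{1-p/n}-\sqrt{q/n}$ equals $\sqrt\lambda$.

### 2.2 Main results

**Theorem 2.1 (Exact recovery from a random start).** Fix $\Sigma$ and $\lambda\in(0,1)$. There are $c,C>0$, depending only on $\Sigma$ and $\lambda$, such that the following holds for $\eta\le c$ and $D\ge D_0(\Sigma,\lambda,\eta)$. Let $Z_0$ have independent $N(0,\alpha^2/d_1)$ entries, independent of $\mathcal A$. Suppose
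$$d_1\ge Ckd_2,\qquad 0<\alpha\le D^{-C},\qquad n\ge CD\log^2(1/\alpha).$$
Then, with probability at least $1-1/D$, we have $Z_0\in\mathcal R_\lambda$ and $|L_tR_t^\top-X^\star|=O(1/t)$ as $t\to\infty$.

**Theorem 2.2 (Sharp sample threshold).** Let $\varepsilon\in(0,1)$, $\lambda>0$ and $n\ge p$, and assume (2). Each conclusion below holds with probability at least $1-Ce^{-cD}$. The constants $c,C,\delta>0$ depend only on $\varepsilon$ and $\lambda$.

(a) Suppose $n\ge(1+\varepsilon)n_\lambda$, and fix a frame $\widehat U\in\mathbb R^{a\times m}$. For every $0<\alpha\le\alpha_0k^{-4}$, the set $\mathcal R_\lambda$ contains the Frobenius ball of radius $\delta\alpha$ about $Z^\star+\alpha(\widehat U,0)$. Here $\alpha_0>0$ depends only on $\varepsilon,\lambda,\Sigma,\eta$.

(b) If $n\ge k(D-k)$, then $\mathcal R_\lambda$ contains a neighborhood of $Z^\star$.

(c) If $k\log D\le cd_2$ and $n\le(1-\varepsilon)\min\{k(D-k),n_\lambda\}$, then $\mathcal R_\lambda$ has Lebesgue measure zero in $\mathbb R^{D\times k}$.

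In (a) and (b), every trajectory starting in $\mathcal R_\lambda$ has error $O(1/t)$ as $t\to\infty$.

**Corollary 2.3 (The cost of the coefficient $1/8$).** Fix $\Sigma$, $\lambda\in(0,1)$ and a sufficiently small $\eta$. Let $d_2=\lfloor d_1^{1/2}\rfloor$ and $k=\lfloor d_1^{2/5}\rfloor$. Draw $Z_0$ as in Theorem 2.1, with $\alpha=D^{-C}$. There is $C'$ such that, if
$$C'd_1\log^2d_1\le n\le\tfrac12d_1^{7/5},$$
then the following hold with probability tending to one as $d_1\to\infty$:

- $Z_0\in\mathcal R_\lambda$, but $Z_0\notin\mathcal R_1$.
- Every neighborhood of $X^\star$ contains another matrix of rank at most $k$ with the same measurements.

**Remark 2.4.** Up to absolute constants, $n_\lambda$ equals $p/(1-\lambda)+q/(1-\lambda)^2$. There is also a gain for square matrices. If $d_1=d_2=d$ and $r\ll k\ll d$, then $n_\lambda\sim kd/(1-\sqrt\lambda)^2$. This is below the parameter count when $\lambda<(1-2^{-1/2})^2\approx0.086$.

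Part (c) covers every initialization that has a density given the data. It rules out exact convergence, but does not bound the size of the limiting error.

## 3 Reduced geometry and rescaled dynamics

This section is deterministic. Let $\mathcal T_X$ be the tangent space at $X$ to the matrices of rank $\operatorname{rank}X$. Put $\mathcal T=\mathcal T_{X^\star}$, which has dimension $p$. For some $\nu>0$ and an absolute constant $C_0$, assume
$$\nu|X|\le|\mathcal AX|\le3|X|\ \ (X\in\mathcal T),\qquad |\mathcal AX|\le C_0\|X\|_*\ \ (\text{all }X). \tag{A1}$$
Let $\Pi$ project onto $\mathcal A(\mathcal T)^\perp\cong\mathbb R^{\bar n}$, where $\bar n=n-p$. For $X\in\mathbb R^{a\times b}$, put $\bar{\mathcal A}X=\Pi\mathcal A(P_\perp XQ_\perp^\top)$. Assume also
$$\bar{\mathcal A}(\mathcal T_X)=\mathbb R^{\bar n}\quad\text{for every nonzero }X\in\ker\bar{\mathcal A}. \tag{A2}$$
The redundant columns are governed by
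$$F(U,V)=\frac12|\bar{\mathcal A}(UV^\top)|^2+\frac\lambda8|U^\top U-V^\top V|^2,\qquad \Psi(w)=F(w)-\frac12|w|^2.$$

### 3.1 Fast and slow coordinates

As in [4], let $U_\pm=2^{-1/2}[P^\top,\pm Q^\top]^\top$ and $M_\pm=2U_\pm\Sigma U_\pm^\top$. Thus $M_+=Z^\star Z^{\star\top}$.

Let $\mathcal S=\{z:Z^{\star\top}z\text{ is symmetric}\}$, which is the orthogonal complement of $\{Z^\star\Omega:\Omega^\top=-\Omega\}$. Split it orthogonally as $\mathcal S=\mathcal X\oplus\mathcal Y$, where $\mathcal Y=\{(U,V)\}$.

For $Z$ near $Z^\star$, let $\Theta\in\mathbb R^{r\times k}$ be the polar factor of the first $r$ rows of $Z^{\star\top}Z$. Define an orthogonal matrix $O_Z$ whose first $r$ columns are $\Theta^\top$ and whose other columns are the polar factor of the last $m$ columns of $I-\Theta^\top\Theta$. Then
$$\pi(Z):=ZO_Z-Z^\star\in\mathcal S.$$
The map $Z\mapsto O_Z$ is analytic and equals $I$ on $Z^\star+\mathcal S$. Polar factors are Lipschitz in Frobenius norm where the singular values are bounded below. Hence
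$$|O_Z-I|\le C(\Sigma)\operatorname{dist}(Z,Z^\star+\mathcal S). \tag{4}$$
The *reduced step* is $z^+=\pi(Z^\star+z-\eta\nabla\Phi(Z^\star+z))$. It reproduces (2) up to a right rotation, which does not change $LR^\top$.

**Lemma 3.1.** There are a homogeneous quadratic map $\varphi:\mathcal Y\to\mathcal X$ and an operator $H$ on $\mathcal X$, with $\min\{\nu^2,\lambda\}\sigma_rI\preceq H\preceq0.9\eta^{-1}I$, such that the following holds. Write $z=x+\varphi(y)+y$ with $x\in\mathcal X$, $y\in\mathcal Y$, and put $\varrho=|x|^{1/3}+|y|$. Near $z=0$,
$$\operatorname{Proj}_{\mathcal X}\nabla\Phi=Hx+O(|y|^3+\varrho^4),\qquad \operatorname{Proj}_{\mathcal Y}\nabla\Phi=\nabla F(y)+O(\varrho^4), \tag{5}$$
$$x^+=(I-\eta H)x+O(|y|^3+\varrho^4),\qquad y^+=y-\eta\nabla F(y)+O(\varrho^4). \tag{6}$$
Also $\sqrt\Phi+|LR^\top-X^\star|=O(|x|+|y|^2)$. The constants and the radius of the neighborhood depend only on $\Sigma,\lambda,\eta,\nu$.

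*Proof.* Write $\Phi=\frac12|h|^2$, where $h=(\mathcal A(LR^\top-X^\star),\frac{\sqrt\lambda}2Z^\top JZ)$. Then $h(Z^\star+z)=h_1z+h_2(z)$, with $h_1$ linear and $h_2$ quadratic. By (A1), $|h_2(z)|\le C|z|^2$ and $|h_1z|^2\le(18+2\lambda)\sigma_1|z|^2$.

The lifting of [4, Lemma 3.1] can be written as
$$\tfrac12|LR^\top-X^\star|^2+\tfrac18|Z^\top JZ|^2=\tfrac18|ZZ^\top-M_+|^2+\tfrac14\langle M_-,ZZ^\top\rangle.$$
Comparing second-order terms gives, for $z\in\mathcal S$,
$$|h_1z|^2\ge\tfrac12\min\{\nu^2,\lambda\}\big(|zZ^{\star\top}|^2+|Z^{\star\top}z|^2+\langle M_-,zz^\top\rangle\big).$$
On $\mathcal X$, the right side is at least $\min\{\nu^2,\lambda\}\sigma_r|z|^2$. The map $h_1$ vanishes on $\mathcal Y$ and on $\mathcal S^\perp$. So $h_1^*$ has range $\mathcal X$, and $H=h_1^*h_1|_{\mathcal X}$ has the stated bounds.

The range of $h_1$ contains $\mathcal A(\mathcal T)\times\{0\}$. Indeed, every element of $\mathcal T$ arises from varying the first $r$ columns. The resulting first-order imbalance is canceled by adding $JZ^\star\operatorname{diag}(S,0)$ for a suitable symmetric $S$. To first order, this leaves the product unchanged and adds $2(S\Sigma+\Sigma S)$ to the imbalance.

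Every element of the range also has first component in $\mathcal A(\mathcal T)$, and its second component has zero lower-right $m\times m$ block. Therefore the component $\bar h(y)$ of $h_2(y)$ orthogonal to the range satisfies $\frac12|\bar h(y)|^2=F(y)$. Define $\varphi$ by $h_1\varphi(y)=\bar h(y)-h_2(y)$. Then
$$h=h_1x+\bar h(y)+O(|y|^3+\varrho^4).$$
Substitute this into $\nabla\Phi=h_1^*h+Dh_2(z)^*h$. Since $h_1^*\bar h=0$ and $\operatorname{Proj}_{\mathcal Y}Dh_2(y)^*\bar h(y)=\nabla F(y)$, we obtain (5). The bounds on $\Phi$ and on the product follow because their linear terms vanish on $\mathcal Y$.

Rotation invariance gives $\langle\nabla\Phi(Z),Z\Omega\rangle=0$ for skew $\Omega$. So the $\mathcal S^\perp$ component of $\nabla\Phi$ is $O(|z||\nabla\Phi|)=O(\varrho^4)$. By (4), applying $\pi$ changes the step by $O(\varrho^4)$. Finally, $\varphi(y^+)-\varphi(y)=O(\varrho^4)$, which gives (6). ∎

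In particular, near zero,
$$|x^+|\le\mu|x|+C|y|^3\quad\text{for some }\mu<1. \tag{7}$$

### 3.2 A gradient inequality without identifiability

In Sections 3.2–3.4, constants may depend on the whole instance. Write $B=Z^\top JZ$, with eigenvalues $\beta_i$. Since $Z^\top Z\succeq\pm B$,
$$|ZB|^2\ge\sum_i|\beta_i|^3. \tag{8}$$

**Lemma 3.2.** Near $Z^\star$ we have $|\nabla\Phi|\ge c\Phi^{3/4}$. Every reduced trajectory starting sufficiently near zero converges to a nearby zero of $\Phi$. If $z_t\to0$, then
$$|y_t|=O(t^{-1/2}),\qquad|x_t|=O(t^{-3/2}),\qquad|L_tR_t^\top-X^\star|=O(1/t).$$

*Proof.* Suppose that $|\nabla\Phi|=o(\Phi^{3/4})$ along a sequence $z\to0$ in $\mathcal S$ with $\Phi>0$. By Lemma 3.1, $|x|=O(|y|^3)$, $y\neq0$ and $\nabla F(y)=o(|y|^3)$. Pass to a limit $(U,V)$ of $y/|y|$. Euler's identity gives $F(U,V)=0$. Thus $U^\top U=V^\top V$, and $X=UV^\top$ is a nonzero element of $\ker\bar{\mathcal A}$. Its column and row spaces are spanned by $U$ and $V$.

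Put $e=\mathcal A(LR^\top-X^\star)$ and $G=\mathcal A^*e$. The gradients of the two terms in (1) are orthogonal, so
$$|\nabla\Phi|^2=|GR|^2+|G^\top L|^2+\tfrac{\lambda^2}4|ZB|^2.$$
By (8), $|B|^2=o(\Phi)$, and hence $|e|^2\sim2\Phi$. Since $|e|=O(|y|^2)$, it follows that $|GR|+|G^\top L|=o(|e||y|)$.

Let $\hat e$ be a limit of $e/|e|$. The first $r$ columns of the last estimate give $\hat e\perp\mathcal A(\mathcal T)$. The other columns, divided by $|y|$, give $\hat e\perp\bar{\mathcal A}(\mathcal T_X)$. This contradicts (A2) and proves the inequality.

Near $Z^\star$, a step lowers $\Phi$ by at least $\frac\eta2|\nabla\Phi|^2$ and moves $z$ by at most $C|\nabla\Phi|$. Consequently
$$\Phi_{t+1}\le\Phi_t-c\Phi_t^{3/2},\qquad|z_{t+1}-z_t|\le C(\Phi_t^{1/4}-\Phi_{t+1}^{1/4}).$$
These inequalities give local convergence and $\Phi_t=O(t^{-2})$. If the limit is zero, then $|z_t|\le C\Phi_t^{1/4}$. Now apply (7). ∎

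**Lemma 3.3.** If $Z_0\in\mathcal R_\lambda$, then $Z_tZ_t^\top\to M_+$. Up to right rotations, the trajectory is eventually a reduced trajectory with $z_t\to0$.

*Proof.* Put $s=\eta\lambda/2$ and $K=Z^\top Z$. Eventually $s\|B\|_2\le s\|K\|_2\le0.3$. The gradient of the data term tends to zero, so
$$B^+=B-s(BK+KB)+s^2B^3+o(1).$$
The map $Y\mapsto Y-s(YK+KY)$ has spectrum in $[0,1]$. Using (8), we get
$$|B^+|^2\le|B|^2-2s|ZB|^2+2s^2\operatorname{tr}B^4+s^4\operatorname{tr}B^6+o(1)\le|B|^2-s\sum_i|\beta_i|^3+o(1).$$
Hence $B_t\to0$. Every limit point of $Z_t$ is a balanced factorization of $X^\star$, and so has Gram matrix $M_+$.

Let $Z_1^\star$ denote the first $r$ columns of $Z^\star$. After the rotation defining $\pi$, the first $r$ columns of $Z$ equal $ZZ^\top Z_1^\star(Z_1^{\star\top}ZZ^\top Z_1^\star)^{-1/2}$. They tend to $Z_1^\star$, and therefore the other columns tend to zero. ∎

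### 3.3 Rescaled dynamics

Put $w_t=\sqrt{2\eta t}\,y_t$. If $w_t=O(1)$ and $x_t=O(t^{-3/2})$, then (6) becomes
$$\Big|w_{t+1}-w_t+\frac1{2t}\nabla\Psi(w_t)\Big|\le\gamma t^{-3/2} \tag{9}$$
for some $\gamma>0$. For $\ell\in\mathbb R$, define
$$g_t=|\nabla\Psi(w_t)|+2\gamma t^{-1/2},\qquad\mathcal E_t=\Psi(w_t)-\ell+10\gamma^2/t.$$

**Lemma 3.4.** Suppose that (9) holds and that $\|\nabla^2\Psi\|_2\le t$ on the segment $[w_t,w_{t+1}]$. Then $\mathcal E_t-\mathcal E_{t+1}\ge g_t^2/(8t)$. If also $\mathcal E_{t+1}\ge0$ and $\mathcal E_t^\theta\le C_1g_t$ for some $\theta\in(0,1)$, then
$$|w_{t+1}-w_t|\le\frac{4C_1}{1-\theta}\big(\mathcal E_t^{1-\theta}-\mathcal E_{t+1}^{1-\theta}\big). \tag{10}$$

*Proof.* We have $|w_{t+1}-w_t|\le g_t/(2t)$. Apply Taylor's formula and $u^2-uv\ge\frac12(u+v)^2-\frac52v^2$, where $u,v$ are the two terms of $g_t$. This gives
$$\Psi(w_{t+1})\le\Psi(w_t)-g_t^2/(8t)+5\gamma^2/t^2,$$
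and the first claim follows. Thus $\mathcal E_t-\mathcal E_{t+1}\ge g_t|w_{t+1}-w_t|/4$. Concavity of $u\mapsto u^{1-\theta}$ gives (10). ∎

### 3.4 Strict saddles obstruct recovery

**Proposition 3.5.** If every critical point of $\Psi$ is a strict saddle, then $\mathcal R_\lambda$ has measure zero.

*Proof. Step 1: $w_t$ converges.* Let $z_t\to0$. By Lemma 3.2, $w_t$ is bounded and satisfies (9). So $\mathcal E_t$ eventually decreases, and we choose $\ell$ to make its limit zero. Łojasiewicz's inequality [1] gives $\theta\in[1/2,1)$ such that $|\Psi-\ell|^\theta\le C|\nabla\Psi|$ on a given compact set, wherever $|\Psi-\ell|$ is small. Hence (10) applies, and $w_t$ converges. Its limit is critical, because $\sum g_t^2/t<\infty$.

*Step 2: a cone argument.* Fix a critical point $w^\star$. Let the negative eigenvalues of $\nabla^2\Psi(w^\star)$ be at most $-\beta<0$. Choose an open ball $\mathbb B$ about $w^\star$ on which the Hessian is within $\beta/10$ of $\nabla^2\Psi(w^\star)$. Countably many such balls cover the critical set.

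For integers $j$ and $T\ge T_0(\mathbb B,j)$, let $\mathcal N$ be the Borel set of states at time $T$ whose trajectories satisfy $w_t\in\mathbb B$ and $|x_t|\le jt^{-3/2}$ for all $t\ge T$. We show that $\mathcal N$ is null.

The remainders in (6) are analytic. Give $x$ weight three and $y$ weight one. Every Taylor monomial of these remainders has weight at least four, apart from the cubic terms in $y$ in the first equation. So both remainders have $x$-derivative $O(\varrho)$, and their $y$-derivatives are $O(\varrho^2)$ and $O(\varrho^3)$ respectively.

Take two trajectories from $\mathcal N$, denote their differences by $\Delta$, and put $v=t^{5/4}\Delta x$. The mean value theorem gives
$$|v^+|\le(\|I-\eta H\|_2+o(1))|v|+O(t^{-1/4})|\Delta w|,$$
$$\Big|\Delta w^+-\Big(I-\frac{\nabla^2\Psi(w^\star)}{2t}\Big)\Delta w\Big|\le\frac{\beta/10+o(1)}{2t}|\Delta w|+O(t^{-5/4})|v|.$$
Split $\Delta w=\Delta_u+\Delta_s$ along the negative and nonnegative eigenspaces. If $|\Delta_u|\ge\max\{|\Delta_s|,|v|\}$, then for large $T_0$,
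$$|\Delta_u^+|\ge\Big(1+\frac\beta{4t}\Big)|\Delta_u|\ge\max\{|\Delta_s^+|,|v^+|\}.$$
A nonzero difference in this cone therefore grows without bound, which is impossible in $\mathbb B$. Thus each translate of the negative eigenspace meets $\mathcal N$ in at most one point. By Fubini's theorem, $\mathcal N$ is null.

*Step 3: pulling back.* The reduced step is a local diffeomorphism at zero. By Steps 1 and 2, the set $\mathcal W$ of points whose reduced trajectories stay near zero and tend to zero is null. By Lemma 3.3, each $Z_0\in\mathcal R_\lambda$ satisfies $\pi(Z_tO)\in\mathcal W$ for some $t$ and some $O$ in a fixed countable dense set of orthogonal matrices. The map $\pi$ is a submersion near $Z^\star$. The map (2) is polynomial, and its Jacobian determinant is nonzero at $Z^\star$. Both maps therefore pull null sets back to null sets. ∎

### 3.5 A one-sided trap

**Proposition 3.6.** Let $\tau>0$, and let the frame $\widehat U$ satisfy
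$$(\sqrt\lambda+\tau)|V|\le|\bar{\mathcal A}(\widehat UV^\top)|\le3|V|\quad\text{for all }V. \tag{11}$$
There are $\delta=\delta(\lambda,\tau)>0$ and $\alpha_0=\alpha_0(\lambda,\tau,\Sigma,\eta,\nu)>0$ with the following property. If $z\in\mathcal S$ has $\mathcal Y$ component $y$, and
$$0<\alpha\le\alpha_0k^{-4},\qquad|z|\le\alpha^{7/8},\qquad|y-\alpha(\widehat U,0)|\le\delta\alpha, \tag{12}$$
then $Z^\star+z\in\mathcal R_\lambda$.

*Proof. Step 1: the potential near a one-sided point.* Put
$$\chi=|\bar{\mathcal A}(UV^\top)|^2-\lambda|UV^\top|^2,\qquad S=U^\top U+V^\top V-\tfrac2\lambda I,\qquad \ell=-\frac m{2\lambda}.$$
Expanding the squares gives
$$\Psi(U,V)-\ell=\frac\chi2+\frac\lambda8|S|^2.$$
Let $w^\star=(\sqrt{2/\lambda}\,\widehat U,0)$. Constants in this step depend only on $\lambda$ and $\tau$. By (11) and (A1), on a ball of radius $\delta_1(\lambda,\tau)$ about $w^\star$ we have $c|V|^2\le\chi\le C|V|^2$, and $|\bar{\mathcal A}(UV'^\top)|\le C|V'|$ for all $V'$. After shrinking $\delta_1$,
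$$\langle\nabla\Psi,(0,V)\rangle=\chi+\tfrac\lambda2\langle S,V^\top V\rangle\ge c|V|^2,$$
$$\langle\nabla\Psi,(US,0)\rangle=\tfrac\lambda2|US|^2+O(|V|^2|S|).$$
The singular values of $U$ are close to $\sqrt{2/\lambda}$, so $|V|+|S|\le C|\nabla\Psi|$. Thus, on this ball,
$$0\le\Psi-\ell\le C\min\{|\nabla\Psi|^2,\,|w-w^\star|^2\}. \tag{13}$$

*Step 2: the fast transient.* While $y$ stays within $\delta\alpha$ of its initial value, (7) gives $|x_t|\le C\mu^t\alpha^{7/8}+C(\alpha\sqrt k)^3$. After $O(\log(1/\alpha))$ steps we have $|x|\le C(\alpha\sqrt k)^3$. By (6), during these steps $y$ moves by at most
$$C\alpha^{7/6}+C(\alpha\sqrt k)^3\log(1/\alpha)<\delta\alpha.$$

*Step 3: trapping.* Relabel the current time as $T=\lceil1/(\lambda\eta\alpha^2)\rceil$. Then $|w_T-w^\star|\le3\delta\sqrt{2/\lambda}$. While $|w_t-w^\star|\le\delta_1/2$, we have $|y_t|\le C(k/t)^{1/2}$, and induction in (7) gives $|x_t|\le C(k/t)^{3/2}$. So (9) holds with $\gamma=Ck^2$.

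On the $\delta_1$-ball, $\|\nabla^2\Psi\|_2\le Ck$. For small $\alpha_0$, the next iterate stays in this ball. By (13), Lemma 3.4 applies with $\theta=1/2$ and $C_1=C_1(\lambda,\tau)$. The total length of the path is at most
$$8C_1\sqrt{\mathcal E_T}\le C(\lambda,\tau)\big(\delta+\gamma T^{-1/2}\big).$$
Choose $\delta$ and then $\alpha_0$ so that this length plus $|w_T-w^\star|$ is less than $\delta_1/2$. The trajectory then never leaves the smaller ball, and $z_t\to0$. ∎

## 4 The empirical potential below the threshold

Assume the hypotheses of Theorem 2.2(c). Constants in this section depend only on $\varepsilon$. The condition $k\log D\le cd_2$ makes $b$ large, $m/b$ small and $a\ge D/4$.

Conditionally on $\mathcal A|_{\mathcal T}$, the map $\mathcal G=\sqrt n\,\bar{\mathcal A}$ is a standard Gaussian $\bar n\times ab$ matrix. Since $k(D-k)=p+m(a+b-m)$, we have
$$\bar n\le(1-\varepsilon/2)d,\qquad d:=m(a+b-2m).$$
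By (G1), $\|\mathcal G\|_2\le2D$ except with probability $Ce^{-cD}$.

For frames $\widehat U\in\mathbb R^{a\times m}$ and $\widehat V\in\mathbb R^{b\times m}$, define the $d$-dimensional space
$$\mathcal H(\widehat U,\widehat V)=\{(U',V'):\widehat U^\top U'=0,\ \widehat V^\top V'=0\}.$$

### 4.1 Uniform curvature estimates

**Lemma 4.1.** The following holds with probability at least $1-Ce^{-cD}$. For all frames $\widehat U,\widehat V$, all nonzero $\Gamma\in\mathbb R^{m\times m}$ and all nonzero $e\in\mathbb R^{\bar n}$, some $(U',V')\in\mathcal H(\widehat U,\widehat V)$ satisfies
$$\mathcal G(U'\widehat V^\top+\widehat UV'^\top)=0,\qquad\langle\mathcal G^*e,U'\Gamma V'^\top\rangle<0.$$

*Proof.* Normalize $|e|=\|\Gamma\|_*=1$, and first fix $\omega=(\widehat U,\widehat V,\Gamma,e)$. Denote the displayed linear map and quadratic form on $\mathcal H$ by $\mathcal J_\omega$ and $f_\omega$.

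The map $\mathcal J_\omega$ is a standard Gaussian $\bar n\times d$ matrix. The form $f_\omega$ depends only on the block $G_0$ of $\mathcal G^*e$ that is orthogonal to both frames. This block is a standard Gaussian $(a-m)\times(b-m)$ matrix, independent of $\mathcal J_\omega$.

*Step 1: an enlarged kernel.* Let $\mathcal K_\omega$ be the span of $\ker\mathcal J_\omega$ and the right singular vectors with singular value below one. Given its dimension $j\ge d-\bar n\ge\varepsilon d/2$, this subspace is uniformly distributed.

Put $s=\lfloor c_1b\rfloor$, with $c_1$ chosen below. By (G1), with probability at least $1/2$, all $\bar n$ singular values exceed $1+\varepsilon\sqrt d/8$. By (G2),
$$\mathbb P(j>d-\bar n+s)\le e^{-s\varepsilon^2d/128}\le e^{-cab}.$$

*Step 2: many negative directions.* Let $Y$ be the symmetric matrix of $f_\omega$. Its nonzero eigenvalues are $\pm\frac12\sigma_i(G_0)\sigma_l(\Gamma)$. So $\operatorname{tr}Y=0$, $\|Y\|_*=\|G_0\|_*$ and $|Y|\le|G_0|$.

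We have $\|G_0\|_*\ge|G_0|^2/\|G_0\|_2$, and the nuclear norm is $\sqrt b$-Lipschitz. Thus (G1) and (G2) give
$$\|Y\|_*\ge b\sqrt a/8,\qquad|Y|\le2\sqrt{ab},$$
except with probability $e^{-cab}$. Condition on such a $Y$ and on $j$, and let $\Pi'$ project onto $\mathcal K_\omega$.

Orthogonal conjugation acts irreducibly on traceless symmetric matrices, so $\mathbb E\,\Pi'Y\Pi'=\vartheta Y$ for a scalar $\vartheta$. Taking the trace of $Y\mapsto\Pi'Y\Pi'$ over all symmetric matrices gives
$$\vartheta=\frac{j(j+1)/2-j/d}{d(d+1)/2-1}\ge\frac{\varepsilon^2}8.$$
Let $\psi$ be the sum of the absolute values of the negative eigenvalues of $\Pi'Y\Pi'$. This is a convex function of that matrix, so $\mathbb E\psi\ge\vartheta\|Y\|_*/2$. It is also $2|Y|$-Lipschitz in the Haar rotation that generates $\Pi'$. By (G3), $\psi\ge\varepsilon^2b\sqrt a/256$ except with probability $e^{-cdb}\le e^{-cab}$.

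If at most $s$ eigenvalues were below $-1/d$, we would have $\psi\le2\sqrt{sab}+1$. For small $c_1$ this is a contradiction. So $\mathcal K_\omega$ contains an $(s+1)$-dimensional subspace on which $f_\omega(v)\le-|v|^2/d$.

*Step 3: uniformity.* The parameters $\omega$ lie in a ball of radius $D$ in dimension at most $3mD$. They have a $D^{-5}$-net of size $e^{CmD\log D}$. Since $m\log D\le cb$, Steps 1 and 2 hold at all net points with the required probability.

Let $\omega$ be arbitrary, with nearest net point $\omega_0$. A unit vector in $\ker\mathcal J_\omega$ is within $CD^{-5}$ of the domain of $\mathcal J_{\omega_0}$, and its projection there has image of norm at most $CD^{-4}$. It is therefore within $CD^{-4}$ of $\mathcal K_{\omega_0}$.

So $\ker\mathcal J_\omega$ projects injectively into $\mathcal K_{\omega_0}$, with codimension at most $s$. Its image meets the subspace from Step 2 nontrivially. The corresponding unit vector $v\in\ker\mathcal J_\omega$ satisfies $f_\omega(v)\le-1/(2d)+CD^{-3}<0$. ∎

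The next lemma is where $n_\lambda$ enters the lower bound.

**Lemma 4.2.** The following holds with probability at least $1-Ce^{-cD}$. Split any frames $\widehat U=[\widehat U_1,\widehat U_2]$ and $\widehat V=[\widehat V_1,\widehat V_2]$ after $j$ columns, where $0\le j\le m$. Then some
$$X=U'\widehat V_2^\top+\widehat U_1V'^\top,\qquad\widehat U^\top U'=0,\quad\widehat V^\top V'=0,$$
satisfies $|\bar{\mathcal A}X|^2<\lambda|X|^2$.

*Proof.* These matrices form a space of dimension at least $d'=m(b-m)$. If $\bar n<d'$, the space meets the kernel nontrivially. So assume $\bar n\ge d'$.

We have $g(n/(1-\varepsilon))\le\sqrt\lambda$, including when $\lambda\ge1$. Equivalently, $\sqrt{\bar n+\varepsilon p}\le\sqrt{(1-\varepsilon)q}+\sqrt{\lambda n}$. Hence
$$\sqrt{\lambda n}\ge\sqrt{\bar n}-\sqrt q+4u,\qquad u:=\frac\varepsilon8\Big(\sqrt q+\frac p{\sqrt n}\Big).$$
Fix the frames and restrict $\mathcal G$ to a $d'$-dimensional subspace of the given space. Note that $d'/q=1-m/b$. By (G4), with probability at least $1/2$, at least $cd'$ singular values are at most $\sqrt{\bar n}-\sqrt q+2u$. By (G2), the smallest is at most $\sqrt{\lambda n}-u$, except with probability $e^{-cd'u^2}$.

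Since $p\ge D/2$ and $n\le kD$, we have $d'u^2\ge cmDb/k$. Because $k\log D\le cd_2$, this dominates $CmD\log D$. We can therefore take a union bound over $j$ and a $D^{-5}$-net of frames. Passing to arbitrary frames costs at most $CD^{-4}<u$. ∎

### 4.2 Classification of critical points

**Proposition 4.3.** On the events of Lemmas 4.1 and 4.2, every critical point of $\Psi$ is a strict saddle.

*Proof.* Let $(U,V)$ be critical. Put $e=\bar{\mathcal A}(UV^\top)$, $G=\bar{\mathcal A}^*e$ and $B=U^\top U-V^\top V$. Then
$$GV=U(I-\tfrac\lambda2B),\qquad G^\top U=V(I+\tfrac\lambda2B). \tag{14}$$
Suppose $Bv=\beta v$, with $|v|=1$ and $\beta\ne0$. Evaluating $(Uv)^\top G(Vv)$ from both equations gives $|Uv|^2+|Vv|^2=2/\lambda$. So $|\beta|\le2/\lambda$, and $I\pm\frac\lambda2B\succeq0$.

Write $U=\widehat UC_U$ and $V=\widehat VC_V$ with frames $\widehat U,\widehat V$. In a direction $(\dot U,\dot V)\in\mathcal H(\widehat U,\widehat V)$, the Hessian form equals
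$$|\bar{\mathcal A}(\dot UV^\top+U\dot V^\top)|^2+2\langle G,\dot U\dot V^\top\rangle-\langle I-\tfrac\lambda2B,\dot U^\top\dot U\rangle-\langle I+\tfrac\lambda2B,\dot V^\top\dot V\rangle. \tag{15}$$
The last two terms are nonpositive.

*Case 1: $e\ne0$, with $C_U$ and $C_V$ invertible.* Apply Lemma 4.1 with $\Gamma=C_V^{-\top}C_U^{-1}$. Take $\dot U=U'C_V^{-\top}$ and $\dot V=V'C_U^{-\top}$. The first term of (15) vanishes, and the second is negative.

*Case 2: $e\ne0$, with a singular factor.* Suppose $Vv=0$ for a unit vector $v$; the other case is symmetric. Lemma 4.1 with $\Gamma=I$ gives $u_1\perp\widehat U$ and $u_2\perp\widehat V$ with $u_1^\top Gu_2<0$. Take $\dot U=u_1v^\top$ and $\dot V=su_2v^\top$. Then (15) is at most $2su_1^\top Gu_2+O(s^2)$, which is negative for small $s>0$.

*Case 3: $e=0$.* By (14), the rows of $U$ and $V$ lie in the eigenspaces of $B$ for $2/\lambda$ and $-2/\lambda$ respectively. So $\frac\lambda2U^\top U$ and $\frac\lambda2V^\top V$ are projections with orthogonal ranges.

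If these projections do not sum to $I$, choose a unit vector $v$ with $Uv=Vv=0$ and a unit vector $u_1\perp\widehat U$. The direction $(u_1v^\top,0)$ gives the value $-1$.

Otherwise, after a right rotation, we may choose the frames so that $U=\sqrt{2/\lambda}\,[\widehat U_1,0]$ and $V=\sqrt{2/\lambda}\,[0,\widehat V_2]$. Take $U',V',X$ from Lemma 4.2, and set $\dot U=[0,U']$ and $\dot V=[V',0]$. Then (15) equals $\frac2\lambda|\bar{\mathcal A}X|^2-2|X|^2<0$. ∎

## 5 Proofs of the main results

We first check the assumptions of Section 3 for $n\ge p$. The restriction $\mathcal A|_{\mathcal T}$ is almost surely injective, and (G1) bounds its norm by $3$. Since $n\ge D-1$, a net argument on three spheres bounds $\langle e,\mathcal A(uv^\top)\rangle$ by an absolute constant for all unit $e,u,v$. So (A1) holds for some $\nu>0$, except with probability $Ce^{-cD}$.

On each manifold of matrices of fixed positive rank, the map $(\bar{\mathcal A},X)\mapsto\bar{\mathcal A}X$ is a submersion. By parametric transversality, zero is a regular value of $X\mapsto\bar{\mathcal A}X$ for almost every $\bar{\mathcal A}$. So (A2) holds almost surely.

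All the $O(1/t)$ claims now follow from Lemmas 3.2 and 3.3.

**Proof of Theorem 2.2.** (a) Multiplying $n$ by $1+\varepsilon$ divides $1-g(n)$ by at least $\sqrt{1+\varepsilon}$. Hence $g(n)\ge\sqrt\lambda+2\tau$ for some $\tau=\tau(\lambda,\varepsilon)>0$. On the $q$-dimensional space $\{\widehat UV^\top\}$, (G1) now gives (11). Also $p/n\le1-\lambda$, so (G1) gives (A1) with $\nu=\lambda/4$.

Let $Z$ be within $\delta\alpha/2$ of $Z^\star+\alpha(\widehat U,0)$. By (4), $|O_Z-I|=O(\alpha)$. The matrix $Z^\star O_Z$ has no $\mathcal Y$ component, so the $\mathcal Y$ components of $\pi(Z)$ and $Z-Z^\star$ differ by $O(\alpha^2)$. Thus $\pi(Z)$ satisfies (12) for small $\alpha_0$. Apply Proposition 3.6 and rename $\delta/2$ as $\delta$.

(b) Suppose that $X\in\ker\bar{\mathcal A}$ is nonzero and has rank at most $m$. Since $X\in\mathcal T_X$,
$$\dim\bar{\mathcal A}(\mathcal T_X)<m(a+b-m)\le\bar n,$$
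contrary to (A2). Hence $F(y)\ge c|y|^4$. By (5) and Euler's identity, $z=0$ is an isolated zero of $\Phi$ in $\mathcal S$. Apply Lemma 3.2.

(c) Combine Propositions 4.3 and 3.5. ∎

**Proof of Theorem 2.1.** Let $\widehat E\in\mathbb R^{d_1\times k}$ be the polar factor of $(I-PP^\top)L_0$. It is independent of $\mathcal A$. Apply (G1) on $\mathcal T$ and on the $kb$-dimensional space $\{P_\perp^\top\widehat EV^\top\}$. Except with probability $Ce^{-cD}$, we obtain (A1) with $\nu=1/2$. We also obtain (11) with $\tau=(1-\sqrt\lambda)/2$, simultaneously for all frames $\widehat U$ in the span of $P_\perp^\top\widehat E$.

Take $\delta$ from Proposition 3.6. By Proposition A.1, a rotation of some iterate satisfies the last two conditions of (12) for such a frame. The first condition holds because $\alpha\le D^{-C}$ and $D\ge D_0$. Proposition 3.6 completes the proof. ∎

**Proof of Corollary 2.3.** The first claim follows from Theorem 2.1 and from Theorem 2.2(c) with $\lambda=1$ and $\varepsilon=1/4$. For the second, start the $\lambda=1$ iteration outside $\mathcal R_1$ and arbitrarily near $Z^\star$. By Lemma 3.2, its product converges to a nearby matrix that fits the data. This matrix is not $X^\star$. ∎

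## 6 Conclusion

For noiseless Gaussian measurements and $k\log D=o(d_2)$, the sample size in the local convergence theorem of [4] can be reduced to $k(D-k)$, at the price of a nonexplicit basin and rate constant. At the coefficient $1/8$ it cannot be reduced by any further constant factor, even for a chosen set of initializations of positive measure.

At every smaller positive coefficient, the threshold is $\min\{k(D-k),n_\lambda\}$. For tall matrices this can be a vanishing fraction of the parameter count. When $d_1\gtrsim kd_2$ and the spectrum is fixed, a random start comes within a factor $O(\log^2D)$ of it.

## Appendix A The initial phase from a random start

**Proposition A.1.** Fix $\delta=\delta(\lambda)\in(0,1)$. For suitable constants in Theorem 2.1, the following holds with probability at least $1-1/(2D)$. There are a time $t$, an orthogonal matrix $O$ and a frame $\widehat U$ in the span of $P_\perp^\top\widehat E$ such that
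$$z=Z_tO-Z^\star\in\mathcal S,\qquad|z|\le\alpha^{7/8},\qquad|y-\alpha(\widehat U,0)|\le\delta\alpha.$$

*Proof.* Implied constants depend only on $\Sigma$ and $\lambda$. Let $c_0,\delta'$ be sufficiently small constants, and put
$$\xi=\frac{c_0}{\log(1/\alpha)},\qquad\zeta=\alpha k\le\xi,\qquad\bar E=\begin{bmatrix}\widehat E\\0\end{bmatrix},\qquad\Delta(X)=(\mathcal A^*\mathcal A-I)X.$$
Note that $U_\pm^\top\bar E=0$ and $J\bar E=\bar E$. By (G5),
$$\|\Delta(X)\|_2+|\widehat E^\top\Delta(X)|\le2\xi|X|\qquad(\operatorname{rank}X\le2r). \tag{16}$$
By (A1), $\|\Delta(X)\|_2\le C\|X\|_*$ for every $X$.

The quantity $|Z_0/\alpha-\bar E|$ is the distance from $Z_0/\alpha$ to a fixed set. By (G1), its mean is at most $C\sqrt{kd_2/d_1}$. By (G2), it is at most $\delta'$. These events fail with probability at most $Ce^{-cD}$.

We maintain a decomposition
$$Z=WS+N,\qquad W=U_++\Gamma,\qquad S=U_+^\top Z,\qquad U_+^\top\Gamma=0,\quad U_+^\top N=0.$$
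Write $K=SS^\top$, $Y=K-2\Sigma$ and $N'=N-\alpha\bar E$.

*Step 1: the linear phase.* Let $X_0=\mathcal A^*\mathcal AX^\star$. By (16) and the Weyl and Davis–Kahan inequalities, the top $r$ eigenvalues of $\widetilde X_0$ lie in $[\sigma_r/2,2\sigma_1]$, and the others lie in $[-2\sigma_1,C\xi]$. The top eigenspace is spanned by some $W=U_++\Gamma$ with $U_+^\top\Gamma=0$ and $|\Gamma|=O(\xi)$. Let $\Pi_0$ project onto its orthogonal complement.

The top eigenspace is independent of $Z_0$. An $r\times r$ standard Gaussian matrix has least singular value below $u$ with probability $O(u)$. So $\sigma_r((I-\Pi_0)Z_0)\ge\alpha D^{-2}$, except with probability $O(D^{-3/2})$.

Let $t_1=O(\eta^{-1}\log D)$ be the first time with $(1+\eta\sigma_r/2)^{t_1}\ge D^5$. We have $Z^+=(I+\eta\widetilde X_0)Z+O(\eta|Z|^3)$. Gronwall's inequality gives $|Z_t|\le\alpha D^{O(1)}$ for $t\le t_1$, and
$$|Z_{t_1}-(I+\eta\widetilde X_0)^{t_1}Z_0|\le\alpha^3D^{O(1)}\le\delta'\alpha.$$
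For $t\le t_1$ we have $\|(I+\eta\widetilde X_0)^t\Pi_0\|_2\le2$. By (16), $|\widetilde X_0\bar E|=O(\xi)$, and hence $|(I-\Pi_0)\bar E|=O(\xi)$. Telescoping yields
$$|\Pi_0Z_{t_1}-\alpha\bar E|\le C(\delta'+c_0)\alpha.$$
At time $t_1$, set $N=(I-WU_+^\top)Z=(I-WU_+^\top)\Pi_0Z$. Then
$$|\Gamma|=O(\xi),\qquad K\preceq2\Sigma,\qquad\sigma_r(S)\ge\alpha D^2,\qquad|N'|\le C(\delta'+c_0)\alpha.$$

*Step 2: the nonlinear recursions.* The exact update is $Z^+=(I+\eta\mathcal M)Z$, where
$$\mathcal M=\widetilde{X^\star}-\tfrac12ZZ^\top+\tfrac{1-\lambda}2JZZ^\top J-\widetilde\Delta,\qquad\Delta=\Delta(LR^\top-X^\star).$$
Put $\Omega=I+\eta U_+^\top\mathcal MW$. The decomposition is preserved by
$$W^+=(I+\eta\mathcal M)W\Omega^{-1},\quad S^+=\Omega S+\eta U_+^\top\mathcal MN,\quad N^+=N+\eta(I-W^+U_+^\top)\mathcal MN.$$
We show by induction, for $O(\eta^{-1}\log(1/\alpha))$ further steps, that
$$|\Gamma|\le\sqrt\xi,\qquad Y\preceq\lambda\sigma_rI,\qquad\zeta\|K^{-1}\|_2^{1/2}\le D^{-1/2},\qquad|N'|\le\delta\alpha. \tag{17}$$
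Under (17), $\|ZZ^\top-WKW^\top\|_*=O(\alpha\sqrt k)$. The upper-right block of $WKW^\top-M_+$ has rank at most $2r$ and norm $O(|\Gamma|+|Y|)$. So (16) gives
$$\|\Delta\|_2+|\widetilde\Delta\bar E|=O(\omega),\qquad\omega:=|\Gamma|^2+\xi(|\Gamma|+|Y|)+\zeta=O(\xi).$$
Let $\Gamma_s$ and $\Gamma_a$ be the symmetric and skew parts of $U_-^\top\Gamma$. Then $W^\top W=I+O(|\Gamma|^2)$ and $W^\top JW=2\Gamma_s+O(|\Gamma|^2)$. Therefore
$$\mathcal MW=U_+\Sigma-U_-\Sigma U_-^\top\Gamma-\tfrac12WK+(1-\lambda)U_-K\Gamma_s+O(\omega),$$
and $\Omega=I-\frac\eta2Y+O(\eta\omega)$.

*Step 3: the signal subspace.* The last display gives
$$\Gamma^+=\Gamma-\eta\Gamma\Sigma-\eta U_-\Sigma U_-^\top\Gamma+\eta(1-\lambda)U_-K\Gamma_s+O(\eta\omega+\eta^2|\Gamma|).$$
Let $\Gamma_0=(I-U_-U_-^\top)\Gamma$ and $\Lambda=\Sigma-\frac{1-\lambda}2K$. By (17), $\Lambda\succeq\frac12\lambda\sigma_rI$. Up to the displayed error,
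$$\Gamma_0^+=\Gamma_0(I-\eta\Sigma),\qquad\Gamma_s^+=\Gamma_s-\eta(\Lambda\Gamma_s+\Gamma_s\Lambda),$$
$$\Gamma_a^+=\Gamma_a-\eta(\Sigma\Gamma_a+\Gamma_a\Sigma)+O(\eta|\Gamma_s|).$$
For a large constant $C_2$ and small $\eta$, the norm $u=|\Gamma_0|+|\Gamma_a|+C_2|\Gamma_s|$ therefore satisfies
$$u^+\le(1-c\eta)u+C\eta(\xi|Y|+\zeta). \tag{18}$$
Thus $|\Gamma|=O(\xi)$ throughout, which preserves the first condition of (17).

*Step 4: the signal size.* We have $K^+=K-\frac\eta2(YK+KY)+O(\eta\xi+\eta^2)$. Let $[Y]_+$ be the positive part of $Y$. The function $|[Y]_+|^2$ has the $2$-Lipschitz gradient $2[Y]_+$, and $\operatorname{tr}([Y]_+^2K)\ge2\sigma_r|[Y]_+|^2$. Hence
$$|[Y^+]_+|^2\le(1-4\eta\sigma_r)|[Y]_+|^2+C\eta(\xi+\eta).$$
Since $[Y]_+=0$ at time $t_1$, the second condition of (17) is preserved for small $\xi$ and $\eta$.

Next put $\Xi=K^{-1}-(2\Sigma)^{-1}$. Then $YK^{-1}=-2\Sigma\Xi$, and so $|Y|\le C\min\{1,|\Xi|\}$. From $S^+=\Omega S+O(\eta\zeta)$ we get
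$$(K^+)^{-1}=\Omega^{-\top}K^{-1}\Omega^{-1}+O(\eta\zeta\|K^{-1}\|_2^{3/2}).$$
Consequently
$$\Xi^+=\Xi-\eta(\Sigma\Xi+\Xi\Sigma)+\eta(1+|\Xi|)\,O\big(\omega+\eta|Y|^2+\zeta\|K^{-1}\|_2^{1/2}\big).$$
The factor $O(\cdot)$ is small, by (17). It is also at most $C(\xi u+\zeta)+C(\xi+\eta)|\Xi|$. Combining this with (18) gives
$$u^++|\Xi^+|\le(1-c\eta)(u+|\Xi|)+C\eta\zeta. \tag{19}$$
So $\|K^{-1}\|_2=O((\alpha D^2)^{-2})$ throughout, which preserves the third condition of (17).

*Step 5: the redundant columns.* We have $|\mathcal M\bar E|=O(\xi)$ and $\mathcal MN'=-U_-\Lambda U_-^\top N'+O(\xi|N'|)$. Hence
$$N'^+=(I-\eta U_-\Lambda U_-^\top)N'+O(\eta\xi\alpha).$$
The first factor has norm at most one. Over $O(\eta^{-1}\log(1/\alpha))$ steps, $|N'|$ stays below $C(\delta'+c_0)\alpha\le\delta\alpha$. This closes the induction.

*Step 6: the final state.* By (19), within this time we reach $|\Gamma|+|Y|=O(\zeta)$. Choose an orthogonal matrix $O=[O_1,O_2]$ such that $(2\Sigma)^{1/2}SO=[H_0,0]$ with $H_0\succ0$. Then $H_0=2\Sigma+O(\zeta)$. So $z=ZO-Z^\star$ lies in $\mathcal S$, and $|z|=O(\alpha k)\le\alpha^{7/8}$. The last $m$ columns of $z$ are $NO_2$, which is within $\delta\alpha$ of $\alpha\bar EO_2$. Take $\widehat U=P_\perp^\top\widehat EO_2$. ∎

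## References

1. P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16, 2005.
2. Z. D. Bai and Y. Q. Yin. Convergence to the semicircle law. *Ann. Probab.* 16, 1988.
3. E. J. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory* 57, 2011.
4. Y. Chen, J. Zhang and L. Zhang. Convergence rates of factorized gradient descent for overparameterized asymmetric matrix sensing with balancing regularization. arXiv:2610.19477, 2026.
5. K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.
6. D. Davis, D. Drusvyatskiy and L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791, 2024.
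7. A. Elhishi, C. Roux and A. d'Aspremont. Sharp worst-case Kurdyka–Łojasiewicz exponents for deep matrix factorization. arXiv:2612.01289, 2026.
8. V. A. Marchenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. *Mat. Sb.* 72, 1967.
9. E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.
10. A. Montanari and E. Subag. On Smale's 17th problem over the reals. arXiv:2405.01735, 2024.
11. I. Panageas, G. Piliouras and X. Wang. First-order methods almost always avoid saddle points: the case of vanishing step-sizes. *NeurIPS*, 2019.
12. Y. Rong, Y. Wang and Z. Xu. Almost everywhere injectivity conditions for the matrix recovery problem. *Appl. Comput. Harmon. Anal.* 50, 2021.
13. M. Soltanolkotabi, D. Stöger and C. Xie. Implicit balancing and regularization: generalization and convergence guarantees for overparameterized asymmetric matrix sensing. arXiv:2303.14244, 2023.
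14. D. Stöger and M. Soltanolkotabi. Small random initialization is akin to spectral learning. *NeurIPS*, 2021.
15. R. Ward and T. G. Kolda. Convergence of alternating gradient descent for matrix factorization. *NeurIPS*, 2023.
16. N. Xiong, L. Ding and S. S. Du. How over-parameterization slows down gradient descent in matrix sensing: the curses of symmetry and initialization. *ICLR*, 2024.
17. J. Zhuo, J. Kwon, N. Ho and C. Caramanis. On the computational and statistical complexity of over-parameterized matrix sensing. *J. Mach. Learn. Res.* 25, 2024.
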